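# Kinetic-FTPL: Adversarial Linear Contextual Bandits in Linear Time and Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with square-root regret for adversarial linear contextual bandits (ALCBs) rely on a policy-dependent covariance matrix. The $\mathcal O(d)$ projection estimator of Li, Xu and Xie avoids this matrix, but its bias can grow linearly with the horizon. We show that the matrix is unnecessary. Our algorithm, Kinetic-FTPL, stores a constant number of vectors in $\mathbb R^d$. Each round takes $\mathcal O(d)$ arithmetic operations and at most four linear optimization calls. For every unknown distribution of action sets and every oblivious loss sequence, its regret is $\widetilde{\mathcal O}(d^{5/4}\sqrt T)$, with no simulator, no eigenvalue condition and no dependence on the number of actions. Under unit-ball normalization, this also improves the best published polynomial-time bound we know, which uses unrestricted memory. Still in linear memory, the method attains the minimax rate $\widetilde{\mathcal O}(d\sqrt T)$ for a fixed action set, with a simulator, or for slowly varying losses when $T\ge d^3$.

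**Keywords:** adversarial linear contextual bandits, linear memory, follow-the-perturbed-leader, piecewise deterministic sampling, online-within-online learning

## 1 Introduction

In an ALCB, each round presents a random set of feature vectors in $\mathbb R^d$. The learner picks one and sees only its loss, which is linear in a hidden vector that may change every round. To learn about the other actions, the standard method multiplies the observation by the inverse covariance matrix of the learner's own selections. That matrix depends on the context distribution, and it changes whenever the policy does.

Li, Xu and Xie [1] display the resulting trade-off through three estimators. PC-KDE has square-root regret but requires exact policy moments. PRME works for an unknown distribution, but uses $\mathcal O(d^2)$ memory and has regret exponent $2/3$. LPE costs only $\mathcal O(d)$, but its regret bound contains a bias that can be linear. Can a learner have the cost of LPE and square-root regret, knowing nothing about the distribution?

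Replacing the matrix inverse by stochastic gradient steps does not directly help. Such steps converge slowly along small eigenvalues, while an adversary can force the policy to change every $\sqrt T$ rounds or so. Our algorithm never waits for convergence. It maintains one perturbation vector that chases a moving target distribution, and the analysis shows that the lag creates a negative regret term which pays for its own bias.

**Contributions.**

1. For unknown context distributions, we prove $\widetilde{\mathcal O}(d^{5/4}\sqrt T)$ regret with $\mathcal O(d)$ memory, $\mathcal O(d)$ operations and four oracle calls per round (Theorem 5.3). We know of no earlier simulator-free algorithm for this model with $\sqrt T$ regret and $o(d^2)$ memory.
2. For a fixed action set, or with a simulator, we obtain $\widetilde{\mathcal O}(d\sqrt T)$ regret with $\mathcal O(d)$ memory and $\widetilde{\mathcal O}(\sqrt d)$ expected oracle calls per round (Theorem 5.2).
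3. Without a simulator, we obtain the same optimal rate for $T\ge d^3$ when consecutive loss vectors differ by at most $1/d$. This includes stochastic losses (Theorem 5.4).
4. We derive a cross-task bound that needs neither a margin condition nor an assumption that a prior is accurate (Corollary 5.5).

All results concern expected regret against oblivious losses. The per-task bounds of [1] also allow adaptive losses, and ours do not.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 give the algorithm and its guarantees, and Section 6 lists what remains open. Appendix A contains all proofs.

## 2 Related Work

**Adversarial Linear Contextual Bandits.** Neu and Olkhovskaya [2] treat known context distributions, and Dai et al. [3] obtain near-optimal regret from a simulator. Without a simulator, Liu, Wei and Zimmert [4] prove $\widetilde{\mathcal O}(d^2\sqrt T)$ regret in polynomial time and $\widetilde{\mathcal O}(d\sqrt T)$ in exponential time. Van Erven et al. [5] prove $\widetilde{\mathcal O}(\min\{d^2\sqrt T,\sqrt{d^3T\log k}\})$ for $k$ actions, using a linear optimization oracle. Both store past action sets. We use the unit-ball normalization of [4], whereas [5] requires only bounded losses. An $\Omega(d\sqrt T)$ lower bound holds already for a fixed action set and a constant loss vector [6].

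**Efficient Linear Bandits.** For stochastic losses, gradient updates [7] and sketching [8] reduce the cost under spectral conditions. For adversarial losses on a fixed set, Ito et al. [9] obtain $\sqrt T$ regret from a linear optimization oracle. Follow-the-perturbed-leader (FTPL) [10] was shown to achieve $\sqrt T$ regret on the cube and ball by Lévy et al. [11], using heavy-tailed perturbations, and on general fixed sets by Wei [12].

**Techniques.** Estimating the loss vector by a multiple of the perturbation goes back to [13]. Shrinking the cumulative estimate to create a bonus follows [14, 15, 5]. Our perturbation moves like a piecewise deterministic sampler with subsampling [16, 17], and it resamples one velocity component as in [18]. The weight inequality in Lemma A.2 is a form of the fluctuation relations of Jarzynski and Crooks [19]. Adding a mixed position–velocity term to an energy is standard in hypocoercivity [20]. Langevin samplers have been used for stochastic contextual bandits [21]. The new step here is to couple the sampler to the loss estimator so that no mixing-time bound is needed.

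## 3 Preliminaries

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $\varphi_j$ is the standard Gaussian density on $\mathbb R^j$, with $\varphi=\varphi_1$. The letters $C,c$ denote positive absolute constants that may change between lines. Put
$$
r(z)=\sqrt{1+z^2},\qquad \nu(z)=\tfrac12\,r(z)^{-3}.
$$
Then $\nu$ is a symmetric probability density with $\int|z|\nu=1$ and $1\le\int r\nu<2$. For a parameter $\lambda$, we write $[a]$ for $a$ clipped to $[-\lambda,\lambda]$. Memory counts real numbers, and time counts arithmetic operations and scalar random draws.

### 3.2 The ALCB Problem

Loss vectors $\theta_1,\dots,\theta_T$ with $\|\theta_t\|\le1$ are fixed in advance. In round $t$:

1. A nonempty compact subset $\mathcal B_t$ of the unit ball is drawn from an unknown law $\mathcal D$, independently of the past.
2. The learner selects $b_t\in\mathcal B_t$.
3. It observes $\ell_t\in[-1,1]$, whose mean given everything so far is $\langle b_t,\theta_t\rangle$.

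The regret is
$$
\mathrm{Reg}=\sup_\pi\ \mathbb E\sum_{t=1}^T\langle b_t-\pi(\mathcal B_t),\theta_t\rangle,
$$
where $\pi$ ranges over all measurable policies. The model of [1] with oblivious losses is the special case of noiseless feedback and sets of $k$ independent vectors. If $\|b\|\le L$, $\|\theta_t\|\le R$ and $|\ell_t|\le LR$, all bounds are multiplied by $LR$.

The learner accesses a set through a measurable oracle $b_\xi(\mathcal B)\in\arg\max_{b\in\mathcal B}\langle b,\xi\rangle$. By normalizing queries, we may assume that the answer depends only on the direction of $\xi$. For $k$ listed actions, a call takes $\mathcal O(kd)$ time, the cost of reading the set. Define
$$
h_{\mathcal B}(\xi)=\langle b_\xi(\mathcal B),\xi\rangle,\qquad h(\xi)=\mathbb E\,h_{\mathcal B}(\xi),\qquad x(\xi)=\mathbb E\,b_\xi(\mathcal B).
$$
The function $h$ is convex and $1$-Lipschitz, with subgradient $x(\xi)$. The mean action $u=\mathbb E\,\pi(\mathcal B)$ of any policy satisfies $\|u\|\le1$ and $\langle u,\xi\rangle\le h(\xi)$ for all $\xi$.

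### 3.3 The Epoch Model

We first solve an auxiliary problem with $K$ epochs and fixed *gain* vectors $\vartheta_1,\dots,\vartheta_K$ of norm at most one. During epoch $j$, the learner may draw independent sample sets from $\mathcal D$. It then names a vector $\xi_j$. For a fresh set $\mathcal B$, it receives $b=b_{\xi_j}(\mathcal B)$ and a sign $\varepsilon\in\{-1,1\}$ with conditional mean $\langle b,\vartheta_j\rangle$. Its regret against a mean action $u$ is
$$
\mathrm{Reg}^{\rm ep}(u)=\sum_{j=1}^K\mathbb E\langle u-x(\xi_j),\vartheta_j\rangle .
$$

## 4 The Kinetic-FTPL Algorithm

### 4.1 Overall Algorithm Structure

The state $s=(v,w,p)\in\mathbb R^{3d}$ consists of a cumulative gain estimate $v$, a perturbation $w$ and its velocity $p$. The inputs are a speed $\beta$, a refresh rate $\gamma$ and a logarithmic parameter $\lambda$. Set
$$
P=\lambda^2\sqrt d,\qquad \kappa=\frac1{P^2K},\qquad \eta=\frac{\beta}{\lambda^2}\sqrt{\frac\kappa\gamma}.\tag{1}
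$$
For an action $b$, write $e=b/\|b\|$ and $a=\langle p,e\rangle$, with $e=0$ when $b=0$.

**Algorithm 1 (Kinetic-FTPL).** Draw $s\sim\varphi_{3d}$. In each epoch:

1. **Move.** For an exponential time of mean one, let $\dot w=\beta p$. Two independent Poisson streams interrupt the motion.
   - *Refresh*, at rate $\gamma$: redraw $p\sim\varphi_d$.
   - *Kick*, with a mark $z\in\mathbb R$ and intensity $\lambda\beta\,r(z)\nu(z)\,dz$: draw a sample set $\mathcal B$ and put $b=b_{v+zw}(\mathcal B)$. With probability $\|b\|$, set $p\leftarrow p+(a'-a)e$, where $a'$ has density
   $$\varphi(a')\Bigl(1-\frac{z\,[a']}{\lambda\, r(z)}\Bigr).\tag{2}$$
2. **Shrink.** Draw a sample set $\mathcal B$ and a scalar $S$ with density $2z\nu(z)$ on $(0,\infty)$. Compute
$$
\widehat X=\frac{h_{\mathcal B}(v+Sw)+h_{\mathcal B}(v-Sw)-2h_{\mathcal B}(v)}{2S},\qquad \zeta=\frac1{1+\kappa\widehat X},
$$
and set $(v,w)\leftarrow\zeta\,(v,w)$.
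3. **Play and update.** Draw $Z\sim\nu$, name $\xi=v+Zw$, and receive $(b,\varepsilon)$. If $\|p\|\le P$, set
$$
v\leftarrow v+\eta\,\varepsilon\,W w,\qquad W=Z+\lambda\, r(Z)\,a.\tag{3}
$$

Motion between events is linear, so each event costs $\mathcal O(d)$ operations. The kick marks are standard Cauchy variables. To sample (2), draw $g\sim\varphi$, keep it with probability $\frac12\bigl(1-z[g]/(\lambda r(z))\bigr)$, and otherwise negate it.

### 4.2 The Loss Estimator

Let $U(v,w)=\int h(v+zw)\nu(z)\,dz$. As motivation, suppose that $w$ had density proportional to $e^{-U(v,\cdot)}$ and that $p$ were an independent standard Gaussian. Integration by parts would give $\mathbb E[w\,\nabla_wU^{\top}]=I$, so $\varepsilon Ww$ would be an unbiased estimate of the gain vector. Step 1 moves the state toward this law.

The state may be far from that law, and the proof never assumes otherwise. The second term of $W$ makes this possible. With it, the mean of $\varepsilon W$ matches the mean effect of the kicks on $\langle\vartheta_j,p\rangle$ at every state, up to a factor $-\beta$ and a negligible error.

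### 4.3 Running without a Simulator

**Algorithm 2.** Put $N=\lceil3\lambda^2\beta\rceil$ and $K=\lfloor(T-N)/(2N)\rfloor$, and form consecutive blocks $0,1,\dots,2K$ of $N$ rounds. Run two copies of Algorithm 1. In each block one copy prepares and the other acts, and then they swap roles.

- The *preparing* copy runs Step 1, handling one event per round and using that round's action set as its sample. It runs Step 2 on the last set of the block. If Step 1 has $N$ or more events, it is cut short.
- The *acting* copy draws $\xi$ and plays $b_\xi(\mathcal B_t)$ throughout the block. It picks one round $t$ of the block uniformly at random, and updates with $b=b_t$ and a random sign $\varepsilon$ of mean $-\ell_t$.

Actions in block $0$ and after block $2K$ are arbitrary.

## 5 Theoretical Analysis

### 5.1 The Common Bound

Throughout, $C_0$ is a sufficiently large absolute constant.

**Theorem 5.1 (Epoch bound).** *Suppose that*
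$$
\beta\ge1,\qquad \beta^2/d\le\gamma\le1,\qquad K\ge d^2/\gamma,\qquad \lambda\ge C_0\log(2dK),
$$
*and that $\|\vartheta_{j+1}-\vartheta_j\|\le2\gamma$ for all $j<K$. Then Algorithm 1 satisfies, for the mean action $u$ of every policy,*
$$
\mathrm{Reg}^{\rm ep}(u)\le C\lambda^5\,\frac{d^{3/2}\sqrt{\gamma K}}{\beta}.
$$

For $\gamma=1$, the condition on the gain vectors always holds. In the rest of this section, $\lambda=C_0\log(2dT)$.

### 5.2 Fixed Action Set or Simulator

**Theorem 5.2 (Optimal rate with a simulator).** *Suppose the learner can sample from $\mathcal D$, as it can when the action set is fixed. Algorithm 1 with one epoch per round, $\beta=\sqrt d$ and $\gamma=1$ satisfies*
$$
\mathrm{Reg}\le C\lambda^5d\sqrt T .
$$
*It uses $\mathcal O(d)$ memory. In expectation, a round takes $\mathcal O(\lambda\sqrt d)$ samples and oracle calls, and $\mathcal O(\lambda d^{3/2})$ operations.*

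### 5.3 Unknown Context Distribution

**Theorem 5.3 (Main bound).** *For every $\mathcal D$ and every oblivious loss sequence, Algorithm 2 with $\beta=\sqrt d$ and $\gamma=1$ satisfies*
$$
\mathrm{Reg}\le C\lambda^6\,d^{5/4}\sqrt T .
$$
*It uses $\mathcal O(d)$ memory. Every round takes $\mathcal O(d)$ operations and at most four oracle calls, all on the current action set.*

**Theorem 5.4 (Slowly varying losses).** *Suppose $\|\theta_{t+1}-\theta_t\|\le\delta$ for all $t$, with $\delta$ known. Algorithm 2 with $\beta=1$ and $\gamma=\min\{1,\max\{1/d,\,N\delta,\,d^2/K\}\}$ uses the same resources and satisfies*
$$
\mathrm{Reg}\le C\lambda^7\bigl(d\sqrt T+d^{3/2}\sqrt{\delta T}+d^{5/2}\bigr).
$$

### 5.4 Meta Transfer Analysis

Following [1], divide the horizon into $m$ tasks of $n$ rounds, and let $\mathrm{Reg}_{1:m}$ be the total regret against the best policy of each task. Write the mean loss vector of task $i$ as a nonnegative multiple of a unit vector $\psi_i$.

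**Corollary 5.5 (Transfer across drifting tasks).** *Suppose $\sum_{i<m}\|\psi_{i+1}-\psi_i\|\le V$ for a known $V>0$. Restarting the algorithm of Theorem 5.3 on a fixed schedule gives*
$$
\mathrm{Reg}_{1:m}\le C\lambda^6\bigl(d^{5/4}\sqrt{mn}+d^{5/6}(mn)^{2/3}V^{1/3}\bigr).
$$

**Table 1.** Guarantees for an unknown distribution without a simulator, omitting factors logarithmic in $d$ and $T$.

| Method | Regret | Memory | Computation per round |
|---|---|---|---|
| PRME [1] | $T^{2/3}$, with a condition number | $\mathcal O(d^2)$ | $\mathcal O(d^3+kd^2)$ |
| LPE [1] | bias term can be linear | $\mathcal O(d)$ | $\mathcal O(kd)$ |
| Liu et al. [4] | $d^2\sqrt T$ | past action sets | $\mathrm{poly}(d,k,T)$ |
| van Erven et al. [5] | $\min\{d^2\sqrt T,\sqrt{d^3T\log k}\}$ | past action sets | $\mathrm{poly}(d,T)$ operations and calls |
| Theorem 5.3 | $d^{5/4}\sqrt T$ | $\mathcal O(d)$ | $\mathcal O(d)$ and four calls |
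| Theorem 5.4, $\delta\le1/d$ | $d\sqrt T+d^{5/2}$ | $\mathcal O(d)$ | $\mathcal O(d)$ and four calls |

## 6 Conclusion

Square-root regret in ALCBs requires no covariance matrix, no stored contexts and no knowledge of the distribution. A constant number of vectors suffices, and a round costs the same order as evaluating one linear policy.

For arbitrary losses without a simulator, our bound is a factor $d^{1/4}$ above the minimax rate. We also do not reach the smaller rate $\sqrt{dT\log k}$ for few actions. The logarithmic factors are not optimized, and we make no claim about bit complexity or empirical performance. Finally, the proof needs the loss vectors to be independent of the learner's state. Whether linear memory suffices against an adaptive adversary remains open.

## References

1. H. Li, J. Xu, Z. Xie. Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.
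2. G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.
3. Y. Dai, H. Luo, C.-Y. Wei, J. Zimmert. Refined regret for adversarial MDPs with linear function approximation. ICML, 2023.
4. H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. NeurIPS, 2023.
5. T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. NeurIPS, 2025; arXiv:2508.11931, revised 2026.
6. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008. See also T. Lattimore, C. Szepesvári, *Bandit Algorithms*, Chapter 24, 2020.
7. N. Korda, L. A. Prashanth, R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. AAAI, 2015.
8. I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.
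9. S. Ito et al. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
10. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
11. L. Lévy, J.-L. Valeau, A. Akhavan, P. Rebeschini. Self-concordant perturbations for linear bandits. arXiv:2510.24187, 2025.
12. C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
13. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
14. C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more. NeurIPS, 2020.
15. J. Zimmert, T. Lattimore. Return of the bias. COLT, 2022.
16. A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. JASA, 2018.
17. J. Bierkens, P. Fearnhead, G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. Annals of Statistics, 2019.
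18. M. Michel, A. Durmus, S. Sénécal. Forward event-chain Monte Carlo. JCGS, 2020.
19. C. Jarzynski. Nonequilibrium equality for free energy differences. Physical Review Letters, 1997. G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Physical Review E, 1999.
20. C. Villani. *Hypocoercivity*. Memoirs of the AMS, 2009.
21. P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, A. Anandkumar. Langevin Monte Carlo for contextual bandits. ICML, 2022.
22. O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.

## Appendix A. Proofs of the Theoretical Results

In Sections A.1–A.5, assume the hypotheses of Theorem 5.1, fix $u$, and put $\vartheta_{K+1}=\vartheta_K$. The constants $C,c$ do not depend on $C_0$, which is chosen last. Thus $\lambda$ exceeds any absolute constant we need. Call a quantity *negligible* if it is at most $(dK\lambda)^Ce^{-c\lambda}$. Such a quantity is at most $1/K$.

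The hypotheses and (1) give
$$
\eta^2\lambda^4\le\kappa d,\qquad \eta\le\frac1{\lambda^4d}\le\frac\gamma{\lambda^4},\qquad \eta\lambda P\le\frac1\lambda,\qquad \kappa d^2P^2\le\gamma.\tag{4}
$$

### A.1 Geometry of the Potential

The function $-z\nu'(z)$ is a probability density. Define the following functions of $(v,w)$:
$$
\bar x=\int x(v+zw)\,\nu(z)\,dz,\qquad x^*=\int x(v+zw)\,(-z\nu'(z))\,dz,
$$
$$
A=U-\langle u,v\rangle,\qquad X=U-h(v),\qquad G=\langle\bar x-u,w\rangle .
$$
The functions $A,X,G$ are positively homogeneous of degree one, and $|G|\le2\|w\|$.

At a given state, $\mathbb E_\circ$ denotes expectation over independent $Z\sim\nu$ and $\mathcal B\sim\mathcal D$. Inside it, $b=b_{v+Zw}(\mathcal B)$ and $r=r(Z)$, while $e,a,W$ are as in Algorithm 1. The law of $(Z,b)$ does not depend on $p$.

**Lemma A.1 (Line inequalities).** *At every state:*

(a) *$0\le\widehat X\le\|w\|$, $\mathbb E\widehat X=X$, and $0\le X\le A$.*

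(b) *For every $\sigma\in\mathbb R$,*
$$
0\le A(v+\sigma w,w)-A-\sigma G\le\min\{X\sigma^2,\,2\|w\||\sigma|\},\qquad |G(v+\sigma w,w)-G|\le4X|\sigma|.
$$

(c) *$G^2\le4AX$, and hence $|G|\le2A$.*

(d) *Along the motion $\dot w=p$, the functions $A$ and $G$ are absolutely continuous, with derivatives $\mathbb E_\circ[Z\|b\|a]$ and $\langle x^*-u,p\rangle$.*

*Proof.* The bounds on $\widehat X$ hold because $h_{\mathcal B}$ is convex and $1$-Lipschitz. Integrating against the density of $S$ gives $\mathbb E\widehat X=X$. Let
$$
g(z)=h(v+zw)-\langle u,v+zw\rangle\ge0 .
$$
Then $A-X=g(0)\ge0$, which completes (a).

The function $g$ is convex, and its slopes lie in an interval of length $2\|w\|$. Put $\Phi(\sigma)=\int g(z+\sigma)\nu(z)\,dz$. Then $\Phi(\sigma)=A(v+\sigma w,w)$ and $\Phi'(\sigma)=G(v+\sigma w,w)$. The remainder $R(\sigma)=\Phi(\sigma)-A-\sigma G$ is therefore convex and lies in $[0,2\|w\||\sigma|]$.

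Let $\mu=g''$, a finite measure. Up to a linear function of $z$, the difference $g(z)-g(0)$ equals $\frac12\int(|z-y|-|y|)\,\mu(dy)$. Also $\int|z-y|\nu(z)\,dz=r(y)$, because $r''=2\nu$ and $r(y)-|y|\to0$ at infinity. Hence
$$
X=\frac12\int\bigl(r(y)-|y|\bigr)\mu(dy)\ge\frac14\int\frac{\mu(dy)}{r(y)} .
$$
Concavity of the square root gives $r(\sigma-y)\le r(y)+(\sigma^2-2\sigma y)/(2r(y))$. It follows that
$$
R(\sigma)\le\frac{\sigma^2}4\int\frac{\mu(dy)}{r(y)}\le X\sigma^2 .
$$
By convexity, $|R'(\sigma)|\le R(2\sigma)/|\sigma|\le4X|\sigma|$ for $\sigma\neq0$. This proves (b). Since $0\le\Phi(\sigma)\le A+\sigma G+X\sigma^2$ for all $\sigma$, the discriminant gives (c).

For (d), a convex function restricted to a line is the integral of any selection of its subgradients. Apply this to $h(v+zw)$ for each $z$, and use Fubini's theorem in $A=\int g\nu$ and $G=-\int g\nu'$. ∎

### A.2 Weighted Transitions

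Consider a Markov transition $s\mapsto s'$ on $\mathbb R^{3d}$ together with a positive random weight $J$. Call the pair *admissible* if
$$
\int\mathbb E_s[J f(s')]\,ds\le\int f(s)\,ds\qquad\text{for all measurable }f\ge0 .
$$
Admissibility is preserved by composition, with weights multiplied, and by mixing over independent randomness.

**Lemma A.2 (Weight budget).** *If the pair is admissible and $s\sim\varphi_{3d}$, then $\mathbb E\log J\le-\mathbb E\log f(s')$ for every probability density $f$, whenever both expectations are finite.*

*Proof.* Admissibility gives $\mathbb E[Jf(s')/\varphi_{3d}(s)]\le1$. Apply Jensen's inequality and $\varphi_{3d}\le1$. ∎

We now attach weights to Algorithm 1. They are used only in the analysis. Let
$$
F(a)=\frac{(|a|-\lambda)_+}\lambda,\qquad M_F=\int e^F\varphi,\qquad q(s)=\beta\,\mathbb E_\circ\bigl[Z\|b\|\,[a]\bigr].
$$
Let $H(s)$ be a function, chosen for each epoch in Section A.4, for which $M_H(v,w)=\int e^{H(v,w,p)/\gamma}\varphi_d(p)\,dp$ is finite. The weights are as follows, with weight one for a skipped kick or update.

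| Operation | Weight |
|---|---|
| Motion | $\exp\int q(s)\,dt$ |
| Kick $a\mapsto a'$ | $\varphi(a)e^{F(a)}/(M_F\,\varphi(a'))$ |
| Refresh $p\mapsto p'$ | $\varphi_d(p)e^{H(s)/\gamma}/(M_H\,\varphi_d(p'))$ |
| Shrink | $\zeta^{2d+1}$ |
| Update | $J_{\rm up}=(1-\eta\varepsilon W'(Z))\,\nu(Z')/\nu(Z)$ |

In the last row, $W(z)=z+\lambda a\,r(z)$ with $a$ held fixed, and $Z'=Z-\eta\varepsilon W(Z)$.

**Lemma A.3 (Admissibility).** *With these weights, each step of Algorithm 1 is admissible.*

*Proof.* *Step 1.* A weighted refresh maps Lebesgue measure to itself, because the old $p$ integrates out against the probability density $\varphi_de^{H/\gamma}/M_H$.

For a kick, fix $v,w,z,\mathcal B$ and the component of $p$ orthogonal to $e$. The old $a$ integrates out against $\varphi e^F/M_F$. Allowing for the chance of skipping, the image of Lebesgue measure has density $1-\|b\|z[a']/(\lambda r(z))$.

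Let $\Lambda$ be the total rate of kicks and refreshes. Summing with their intensities, the weighted jumps map Lebesgue measure to the density $\Lambda-q\ge0$. The motion preserves Lebesgue measure. Between jumps, the survival probability and the weight together multiply mass by $\exp(-\int(\Lambda-q)\,dt)$.

Start from Lebesgue measure, and let $\rho^{(i)}_t$ be the weighted density at time $t$ of paths with at most $i$ jumps. Fix $s$, and let $\chi(\tau)$ be the value of $\Lambda-q$ after running the motion backward from $s$ for time $\tau$. Clearly $\rho^{(0)}_t\le1$. If $\rho^{(i-1)}\le1$ at all times, then decomposing at the last jump gives
$$
\rho^{(i)}_t(s)\le e^{-\int_0^t\chi}+\int_0^t\chi(\tau)\,e^{-\int_0^\tau\chi}\,d\tau=1 .
$$
Let $i\to\infty$ and average over the duration.

*Step 2.* Fix $p,\mathcal B,S$. On a ray in $\mathbb R^{2d}$ with radial coordinate $y$, we have $\widehat X=\alpha y$ for some $\alpha\ge0$. The map $y'=y/(1+\kappa\alpha y)$ is injective and satisfies $y'^{\,2d-1}dy'=\zeta^{2d+1}y^{2d-1}dy$. Integrate in polar coordinates.

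*Step 3.* Fix $w,\mathcal B$ and $p$ with $\|p\|\le P$. Change variables from $(v,Z)$ to $(\xi,Z)$, which has Jacobian one. Then $b$, $a$ and the law of $\varepsilon$ depend on $\xi$ alone, and the updated vector is $v'=\xi-Z'w$. By (4), $|\eta W'|\le1/2$, so $Z\mapsto Z'$ is an increasing bijection of $\mathbb R$. Moreover, $J_{\rm up}\,\nu(Z)\,dZ=\nu(Z')\,dZ'$. The weighted integral of $f$ is therefore
$$
\iint\sum_\varepsilon\mathbb P(\varepsilon\mid b)\,f(\xi-Z'w,w,p)\,\nu(Z')\,dZ'\,d\xi=\int f(v',w,p)\,dv' .\qquad∎
$$

### A.3 Size of the State

Call a state *good* if $\|p\|\le P$ and $\|w\|\le1/\kappa$. Let $\Xi$ be the supremum of $1+\|w\|+\|p\|$ over the run, and let $s_{\rm end}$ be the final state.

**Lemma A.4.** *The probability that the run leaves the good set is negligible. Moreover, $\mathbb E\,\Xi^6$ and $\mathbb E\|s_{\rm end}\|_1$ are at most $(dK\lambda)^C$.*

*Proof.* The correction in (2) is odd in $a'$, so $a'^2$ is a squared standard Gaussian, whatever the past. A kick increases $\|p\|^2$ by at most $a'^2$. Only the motion can increase $\|w\|$.

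Concatenate the Step 1 periods on one time axis. Exponential, Poisson and Gaussian tail bounds show that all of the following hold outside an event of negligible probability:

- every epoch lasts at most $\lambda$;
- every integer unit interval contains at most $4\lambda\beta$ kicks;
- no stretch of length $\lambda/\gamma$ is free of refreshes;
- every Gaussian coordinate drawn, and every $a'$, has square at most $\lambda$.

On this event, using $\beta/\gamma\le d$ and $\beta\le\sqrt d$,
$$
\|p\|^2\le\lambda d+C\lambda^3\beta/\gamma\le P^2,\qquad \|w\|\le\sqrt{\lambda d}+\beta P\lambda K\le P^2K=1/\kappa .
$$

For the moments, $\sup\|p\|^2$ is at most the sum of the squares of all Gaussian coordinates and all $a'$ drawn. Also, $\sup\|w\|$ is at most its initial value plus $\beta\sup\|p\|$ times the total duration. These quantities have polynomially bounded moments of each fixed order. Finally, when an update is executed, (4) gives
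$$
\eta\,\mathbb E_\circ|W|\le2\eta\lambda(1+P)\le4/\lambda.\tag{5}
$$
So each epoch increases $\mathbb E\|v\|$ by at most $\mathbb E\,\Xi$. ∎

### A.4 The Drift Inequality

In epoch $j$, we use the energy
$$
\Psi_j(s)=A+\tfrac12\|p\|^2+\frac\eta\beta\,G\,\langle\vartheta_j,p\rangle .
$$
Let $J$ denote the accumulated weight. Define $D_j(s)$ as the sum of two quantities:

- the expected rate of change of $\Psi_j-\log J$ during Step 1, at state $s$;
- the expected change of $\Psi-\log J$ over Steps 2 and 3 started at $s$, using $\Psi_j$ before these steps and $\Psi_{j+1}$ after them.

**Lemma A.5 (Drift).** *The function $H$ can be chosen so that, at every good state,*
$$
D_j(s)\le\eta\langle\bar x-u,\vartheta_j\rangle+33\kappa d^2+\text{negligible}.
$$
*At every state, $D_j(s)\le(dK\lambda)^C(1+\|w\|+\|p\|)^3$.*

*Proof.* Write $\vartheta=\vartheta_j$ and $\vartheta'=\vartheta_{j+1}$, and first let $s$ be good.

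**Motion and kicks.** By Lemma A.1(d), the motion contributes
$$
\beta\,\mathbb E_\circ\bigl[Z\|b\|(a-[a])\bigr]+\eta\langle x^*-u,p\rangle\langle\vartheta,p\rangle .
$$
In a kick, the change of $\frac12\|p\|^2$ cancels the Gaussian factors of the weight. The mean of (2) is $-\rho z/(\lambda r(z))$, where $\rho=\int_{-\lambda}^\lambda\varphi$. Hence the kicks contribute at most
$$
-\eta G\,\mathbb E_\circ\bigl[(\rho Z+\lambda ra)\langle b,\vartheta\rangle\bigr]-\beta\,\mathbb E_\circ\bigl[r\|b\|(|a|-\lambda)_+\bigr]+2\lambda\beta\log M_F .
$$
We have $Z(a-[a])\le r(|a|-\lambda)_+$. Both $1-\rho$ and $\log M_F$ are at most $Ce^{-\lambda}$, and $|G|\le2/\kappa$. The two contributions therefore sum to at most
$$
\eta\langle x^*-u,p\rangle\langle\vartheta,p\rangle-\eta G\,\mathbb E_\circ[W\langle b,\vartheta\rangle]+\text{negligible}.\tag{6}
$$

**Refreshes.** The Gaussian factors cancel in the same way, and the new velocity has mean zero. The contribution is
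$$
-\frac{\gamma\eta}\beta G\langle\vartheta,p\rangle-H(s)+\gamma\log M_H.\tag{7}
$$

**Energy in Steps 2 and 3.** Put $\sigma=\eta\varepsilon W$ and
$$
Y=A(v+\sigma w,w)+\frac\eta\beta\,G(v+\sigma w,w)\,\langle\vartheta',p\rangle .
$$
Shrinking does not change the oracle's answer, so $\sigma$ is independent of $\zeta$ given $s$. By homogeneity, the new energy is $\zeta Y+\frac12\|p\|^2$.

Lemma A.1, (4) and (5) give
$$
\mathbb EY\ge A-\frac{8A}\lambda-\eta P\Bigl(2A+\frac{16A}\lambda\Bigr)\ge\frac A2 .
$$
Since $\kappa\widehat X\le1$, we also have $\mathbb E[1-\zeta]\ge\kappa X/2$. Consequently,
$$
\mathbb E[\zeta Y]\le\mathbb EY-\tfrac14\kappa AX.\tag{8}
$$

To bound $\mathbb EY$ from above, define
$$
\omega=r+\lambda^{-1}r^2\,\mathbf 1\{|Z|\le e^\lambda\},\qquad Q=\tfrac15\bigl(\vartheta'\vartheta'^{\top}+\mathbb E_\circ[\omega\,ee^\top]\bigr).
$$
Because $\mathbb E_\circ[r^2\mathbf 1\{|Z|\le e^\lambda\}]=\operatorname{arcsinh}(e^\lambda)\le2\lambda$, we have $\mathbb E_\circ\omega\le4$. Thus $Q\succeq0$ and $\operatorname{tr}Q\le1$, and $Q$ does not depend on $p$.

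Now use $|\sigma|\le\eta\lambda r(1+|a|)$ in Lemma A.1(b). There are three error terms.

- On $|Z|\le e^\lambda$, the remainder $X\sigma^2$ contributes at most $C\eta^2\lambda^3X(1+p^\top Qp)$.
- On $|Z|>e^\lambda$, the remainder $2\|w\||\sigma|$ contributes a negligible amount, since $\mathbb E_\circ[r\mathbf 1\{|Z|>e^\lambda\}]\le e^{-\lambda}$.
- The change of $G$ contributes at most $4\eta X\,\mathbb E|\sigma|\,|\langle\vartheta',p\rangle|\le C\eta^2\lambda X(1+p^\top Qp)$.

Since $\mathbb E\sigma=\eta\,\mathbb E_\circ[W\langle b,\vartheta\rangle]$, we obtain
$$
\mathbb EY\le A+\frac\eta\beta G\langle\vartheta',p\rangle+\eta G\,\mathbb E_\circ[W\langle b,\vartheta\rangle]+C\eta^2\lambda^3X(1+p^\top Qp)+\text{negligible}.\tag{9}
$$
The third term of (9) exactly cancels the second term of (6).

**Weights in Steps 2 and 3.** The shrink weight contributes
$$
(2d+1)\,\mathbb E\log(1+\kappa\widehat X)\le3d\kappa X.\tag{10}
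$$
For the update, note that $|(\log\nu)''|\le3/r^2$ and that $r\ge r(Z)/2$ between $Z$ and $Z'$. Taylor's theorem gives
$$
\Bigl|\log J_{\rm up}+\eta\varepsilon\,\frac{(W\nu)'(Z)}{\nu(Z)}\Bigr|\le7\eta^2\lambda^2(1+|a|)^2,
$$
where $(W\nu)'(z)=\nu(z)+z\nu'(z)-\lambda a\,z/r(z)^4$. Therefore
$$
-\mathbb E\log J_{\rm up}\le\eta\langle\bar x-x^*,\vartheta\rangle+\eta\lambda\langle y,p\rangle+C\eta^2\lambda^2(1+p^\top Qp).\tag{11}
$$
Here $y=-2\,\mathbb E_\circ[(Z/r)\langle b,\vartheta\rangle e]$ does not depend on $p$, and $\|y\|\le\int|z|r^{-4}\,dz=1$.

**Choice of $H$.** Let
$$
\alpha=\frac\eta\beta G\,(\vartheta'-\vartheta-\gamma\vartheta)+\eta\lambda y,\qquad\text{so that}\qquad\|\alpha\|\le\frac{3\gamma\eta}\beta|G|+\eta\lambda .
$$
Add (6)–(11) and subtract the energy before Step 2. For an absolute constant $C_1$, and up to a negligible term,
$$
\begin{aligned}
D_j\le{}&\eta\langle\bar x-x^*,\vartheta\rangle+\eta\langle x^*-u,p\rangle\langle\vartheta,p\rangle+\langle\alpha,p\rangle\\
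&+C_1\eta^2\lambda^3(1+X)(1+p^\top Qp)+3d\kappa X-\tfrac14\kappa AX-H+\gamma\log M_H .
\end{aligned}\tag{12}
$$
At every state, good or not, define
$$
c_1=C_1\eta^2\lambda^3\bigl(1+\min\{X,dP^2\}\bigr),\qquad
H=\eta\langle x^*-u,p\rangle\langle\vartheta,p\rangle+c_1\,p^\top Qp+\langle\alpha,p\rangle .
$$
This removes every term of (12) that depends on $p$, except
$$
C_1\eta^2\lambda^3(X-dP^2)_+\,p^\top Qp\le C_1\frac{\kappa d}\lambda\cdot\frac{X^2}{dP^2}\cdot P^2\le\frac{C_1}\lambda\kappa AX .
$$

Write $H=p^\top\Sigma p+\langle\alpha,p\rangle$ with $\Sigma$ symmetric. By (4), $c_1\le\gamma/8$ and $\|\Sigma\|_F\le2\eta+c_1\le\gamma/4$. So $M_H$ is finite, and the Gaussian integral gives
$$
\begin{aligned}
\gamma\log M_H&=-\frac\gamma2\log\det\Bigl(I-\frac{2\Sigma}\gamma\Bigr)+\frac1{2\gamma}\,\alpha^\top\Bigl(I-\frac{2\Sigma}\gamma\Bigr)^{-1}\alpha\\
&\le\operatorname{tr}\Sigma+\frac{2\|\Sigma\|_F^2+\|\alpha\|^2}\gamma\\
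&\le\eta\langle x^*-u,\vartheta\rangle+2c_1+C\eta^2\lambda^2d+\frac{18\kappa}{\lambda^4}G^2 .
\end{aligned}
$$
The last line uses $1/\gamma\le d$ and $\gamma\eta^2/\beta^2=\kappa/\lambda^4$.

Insert these bounds in (12). Use $G^2\le4AX$, $\eta^2\lambda^3\le\kappa d/\lambda$ and $X\le A$. Up to a negligible term,
$$
\begin{aligned}
D_j-\eta\langle\bar x-u,\vartheta\rangle&\le\frac C\lambda\kappa\,(d^2+dX+AX)+3d\kappa X-\tfrac14\kappa AX\\
&\le\kappa\bigl(d^2+4dX-\tfrac18X^2\bigr)\le33\kappa d^2 .
\end{aligned}
$$

**Other states.** We always have $|G|\le2\|w\|$ and $X\le\|w\|$. Since $0<\zeta\le1$ and $A\ge0$, we also have $\zeta A(v+\sigma w,w)-A\le2\|w\||\sigma|$, where $\sigma=0$ if the update is skipped. An executed update satisfies (5) and $|\log J_{\rm up}|\le C$. Each contribution above is therefore at most $(dK\lambda)^C(1+\|w\|+\|p\|)^3$. ∎

### A.5 Proof of Theorem 5.1

Let $s_0$ be the initial state, and let $s_j$ be the state at the end of Step 1 in epoch $j$. The duration $\tau$ of Step 1 is an independent exponential variable of mean one. Hence
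$$
\mathbb E\int_0^\tau f(s(t))\,dt=\mathbb E f(s(\tau))
$$
whenever either side converges absolutely. Apply Dynkin's formula in each epoch and sum. Lemma A.4 supplies the integrability, and we get
$$
\mathbb E\bigl[\Psi_{K+1}(s_{\rm end})-\Psi_1(s_0)-\log J\bigr]=\sum_{j=1}^K\mathbb E\,D_j(s_j).\tag{13}
$$

We bound the three terms on the left. First, $\mathbb E\Psi_1(s_0)\le Cd$.

Second, if $\|p\|\le P$, then $\Psi_{K+1}\ge A(1-2\eta P)\ge0$. Otherwise $\Psi_{K+1}\ge-2\|w\|\|p\|$. Lemma A.4 and the Cauchy–Schwarz inequality give $\mathbb E\Psi_{K+1}(s_{\rm end})\ge-1$.

Third, the whole run is admissible by Lemma A.3. Apply Lemma A.2 with $f(s)=(2B)^{-3d}e^{-\|s\|_1/B}$, where $B=(dK\lambda)^C$ bounds $\mathbb E\|s_{\rm end}\|_1$. This gives
$$
\mathbb E\log J\le3d\log(2B)+1\le Cd\lambda .
$$
The left side of (13) is thus at least $-Cd\lambda$.

On the right side, the states that are not good contribute a negligible amount, by Lemmas A.4 and A.5 and the Cauchy–Schwarz inequality. Also $\mathbb E[x(\xi_j)\mid s_j]=\bar x(s_j)$. Hence
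$$
-Cd\lambda\le-\eta\,\mathrm{Reg}^{\rm ep}(u)+33\kappa d^2K+C .
$$
Since $\kappa d^2K\le d$ and $1/\eta=\lambda^4\sqrt{\gamma dK}/\beta$, the theorem follows. ∎

### A.6 Proofs of the Remaining Results

*Proof of Theorem 5.2.* If $T<d^2$, the trivial bound $2T$ suffices. Otherwise take $K=T$ and $\vartheta_t=-\theta_t$, and round the feedback to a sign of mean $-\ell_t$. Theorem 5.1 gives the regret bound. An epoch has at most $2\lambda\beta+1$ events in expectation, which gives the resource bounds. ∎

*Proof of Theorems 5.3 and 5.4.* In each round, the acting copy makes one oracle call. The preparing copy makes at most one for a kick, or three for the shrink. Both keep a constant number of vectors. This proves the resource bounds.

If $K<d^2$, then $T\le5d^2N$. The trivial bound $2T$ then implies both theorems, whatever is played. So assume $K\ge d^2$.

Fix one copy, and let $-\vartheta_j$ be the average of $\theta_t$ over its $j$-th acting block. Its sample sets are fresh draws from $\mathcal D$. The set in its selected round also has law $\mathcal D$, independently of which round was selected. Given that set, $\xi_j$ and the copy's past, the sign $\varepsilon$ therefore has mean $\langle b,\vartheta_j\rangle$, and this determines its law. Unless Step 1 is cut short, the copy thus runs exactly in the epoch model. Its expected regret in the block is $N\,\mathbb E\langle u-x(\xi_j),\vartheta_j\rangle$.

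The event rate satisfies $\Lambda\le2\lambda\beta+1$, so an epoch is cut short with probability
$$
\bigl(\Lambda/(1+\Lambda)\bigr)^N\le e^{-N/(3\lambda\beta)}\le e^{-\lambda}.
$$
Coupling each copy with an uncut run changes the total regret by at most $8TKe^{-\lambda}\le1$. Fewer than $3N$ rounds are played arbitrarily. Whenever Theorem 5.1 applies, we conclude that
$$
\mathrm{Reg}\le C\lambda^5N\,\frac{d^{3/2}\sqrt{\gamma K}}\beta+6N+1.\tag{14}
$$

For $\beta=\sqrt d$ and $\gamma=1$, the hypotheses hold, and $N\sqrt K\le\sqrt{NT}\le2\lambda d^{1/4}\sqrt T$. This proves Theorem 5.3.

In Theorem 5.4, successive acting blocks of one copy start $2N$ rounds apart. Hence $\|\vartheta_{j+1}-\vartheta_j\|\le\min\{2,2N\delta\}\le2\gamma$. The other hypotheses hold by the choice of $\gamma$. Finally, $N\le4\lambda^2$ and
$$
\sqrt{\gamma K}\le\sqrt{T/d}+\sqrt{\delta T}+d .
$$
Substituting in (14) proves the theorem. ∎

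*Proof of Corollary 5.5.* We use the restarting argument of [22]. Restart every $g\le m$ tasks, padding the last group with zero losses. In a group that begins with task $i_0$, compare with the policy $b_{-\psi_{i_0}}$.

For a task $i$ of this group, let $b'=b_{-\psi_{i_0}}(\mathcal B)$ and $b=b_{-\psi_i}(\mathcal B)$. Since $\langle b'-b,\psi_{i_0}\rangle\le0$,
$$
\langle b'-b,\psi_i\rangle\le\langle b'-b,\psi_i-\psi_{i_0}\rangle\le2\|\psi_i-\psi_{i_0}\| .
$$
Summing over tasks and applying Theorem 5.3 to each group gives
$$
\mathrm{Reg}_{1:m}\le C\lambda^6d^{5/4}\,m\sqrt{n/g}+2n(g-1)V .
$$
Choose $g=\min\bigl\{m,\ \bigl\lceil(d^{5/4}m/(V\sqrt n))^{2/3}\bigr\rceil\bigr\}$. ∎
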